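# Extrapolation and Minimax Error of Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the mean of a bounded function can be estimated from the output alone of an adaptive MCMC algorithm whose adaptation diminishes slowly or not at all. If the kernel may change by a small amount $\delta$ at every step, no estimator has worst-case error of smaller order than $\delta$. If it may change arbitrarily, but only when a recorded coin with heads probability $p<1$ shows heads, then consistent estimation is possible in two settings, even for constant $p$. For simultaneously uniformly ergodic kernels and non-increasing $p(n)$, the rate $n^{-1/2}$ is attainable exactly when $p(n)=O(1/\log n)$. For reversible kernels with a common spectral gap and an $L^2$ containment condition, and constant $p$, we construct an estimator with error $n^{-\omega/2}$ up to logarithms, where $\omega$ is a harmonic measure in a slit disc. We prove that this exponent is minimax when the kernels are non-negative definite.

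## 1. Introduction.

Adaptive MCMC algorithms retune their transition kernel while they run, and this can bias their output. Roberts and Rosenthal (2007) proved that the bias disappears in the limit if the kernels converge uniformly enough and the adaptation diminishes. They pointed out two ways to make it diminish. One is to change the kernel by a small amount $\delta(n)$ at time $n$, as in Haario et al. (2001). The other, used in their running example, is to change it with a small probability $p(n)$.

Later theory gives the two devices essentially the same status. Andrieu and Moulines (2006) proved limit theorems for small changes. Chimisov et al. (2018) and Hofstadler and Rudolf (2026) studied increasingly rare changes. Laitinen and Vihola (2024) unified the two, and obtained a central limit theorem when the total change up to time $n$ is $o(\sqrt n)$. For power laws, this requires $\delta(n)$ or $p(n)$ to decay faster than $n^{-1/2}$. These results all concern the ordinary average of the output.

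In this paper, we ask whether the two devices leave the same amount of *information* about the target in the output. They do not. With small changes, no estimator can remove the bias in the worst case (Proposition 1). With recorded random timing the bias can be removed, at a price which we determine.

For simultaneously uniformly ergodic kernels, it is minimax to discard a burn-in after each opportunity to adapt (Theorem 5). For non-increasing $p(n)<1$, the rate $n^{-1/2}$ survives if and only if $p(n)=O(1/\log n)$ (Corollary 6). A central limit theorem holds when $p(n)=o(1/\log n)$ and the averaged asymptotic variances converge (Theorem 7).

Our main results show that reversible kernels allow something better than burn-in. Let $p\in(0,1)$ be constant. Suppose the non-trivial spectra lie in $[0,\rho]$, and that an $L^2$ containment condition holds with a large enough constant. Then the minimax error is $n^{-\omega/2}$ up to logarithmic factors, where

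$$\omega=\frac{\displaystyle\int_\rho^{1}\frac{dx}{\sqrt{x(x-\rho)(1-q\rho x)}}}{\displaystyle\int_\rho^{1/\sqrt q}\frac{dx}{\sqrt{x(x-\rho)(1-q\rho x)}}}\,,\qquad q=1-p$$

(Theorems 9 and 11). For example, if the spectral gap is small and $p$ is twice the gap, then the rate improves from about $n^{-1/4}$ to about $n^{-1/3}$. The upper bound applies to Gaussian random-walk Metropolis on $\mathbf R^d$ under a spectral bound and a moment bound (Corollary 10).

The closest earlier work that we know of is in reinforcement learning. Hu and Wager (2023) studied off-policy evaluation in partially observed decision processes, using importance weights on a partial history. For constant $p$, the exponent in Theorem 5 is theirs, and our proof follows the same plan. What that theorem adds is a common stationary law, a fully observed state, and uniformity as $p\to0$. As far as we know, the gain from reversibility and its exact exponent are new.

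Several tools are borrowed. Chebyshev acceleration of samplers appears in Fox and Parker (2017). Fractional powers of the noise level are familiar in numerical analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020). Polyanskiy and Wu (2019) developed the duality between such extremal problems and two-point lower bounds.

We first fix notation (Section 2), deal with small changes (Section 3), and give the construction behind our other lower bounds (Section 4). We then treat uniformly ergodic kernels (Section 5) and reversible kernels (Sections 6 and 7), and close with some open problems (Section 8).

## 2. Preliminaries.

Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be jointly measurable Markov kernels on $\mathcal X$, each having the stationary distribution $\pi$. An *adaptive algorithm* is a process $(X_i,\Gamma_i)_{i\ge0}$, adapted to a filtration $\{\mathcal G_i\}$, such that

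$$\mathbf P[X_i\in\cdot\mid\mathcal G_{i-1}]=P_{\Gamma_{i-1}}(X_{i-1},\cdot)\,.$$

The initial pair may be random. Write $\|\cdot\|$ for total variation distance (the supremum over events), and $D_i=\sup_x\|P_{\Gamma_i}(x,\cdot)-P_{\Gamma_{i-1}}(x,\cdot)\|$. We wish to estimate $\pi(g)$, where $|g|\le1$. Put $\bar g=g-\pi(g)$.

Call the algorithm *coin-timed* if there are $\mathcal G_i$-measurable variables $I_i\in\{0,1\}$, and deterministic numbers $p(i)$, such that

$$\mathbf P[I_i=1\mid\mathcal G_{i-1},X_i]=p(i)\,,\qquad \Gamma_i=\Gamma_{i-1}\ \text{ whenever } I_i=0\,.$$

When $I_i=1$ (a *head*), $\Gamma_i$ may depend in any way on the past, on $X_i$, and on extra randomness. Every version of the running example of Roberts and Rosenthal (2007) has this form.

Set $I_0=1$, and define the *age* $A_j=j-\max\{i<j:I_i=1\}$. The times $1,\dots,n$ split into *epochs*, during each of which the age runs through $1,2,\dots,L$ for some $L$.

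Let $\mathcal H_i=\sigma(\mathcal G_i,I_1,I_2,\dots)$. Since $(I_i,I_{i+1},\dots)$ is independent of $(\mathcal G_{i-1},X_i)$, conditioning on all the coins does not alter the transition probabilities. Hence, on the event $\{A_j\ge k\}$, we have $\Gamma_{j-k}=\dots=\Gamma_{j-1}$ and

$$\mathbf P[X_j\in\cdot\mid\mathcal H_{j-k}]=P^k_{\Gamma_{j-k}}(X_{j-k},\cdot)\,.\tag{1}$$

Fix $0<\rho<1$ and $C\ge1$. We use two classes of coin-timed algorithms. The class $\mathcal U(\rho,C)$ consists of those with

$$\|P_\gamma^k(x,\cdot)-\pi\|\le C\rho^k\,,\qquad x\in\mathcal X,\ \gamma\in\mathcal Y,\ k\ge0\,.\tag{2}$$

This is a quantitative form of simultaneous uniform ergodicity.

For an interval $J=[a,\rho]$ with $-1<a\le0$, the class $\mathcal R(J,C)$ consists of those satisfying:

(i) Each $P_\gamma$ is reversible, and its spectrum on the mean-zero functions in $L^2(\pi)$ lies in $J$.

(ii) [$L^2$ containment] There are measurable functions $r_\gamma(x)\in J$ and $V_\gamma(x)$ such that the signed measure $P^2_\gamma(x,\cdot)-r_\gamma(x)P_\gamma(x,\cdot)$ has a $\pi$-density of $L^2(\pi)$ norm at most $V_\gamma(x)$, and $\mathbf E[V_{\Gamma_i}(X_i)]\le C$ for all $i$.

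The term $r_\gamma(x)$ is there to cancel the rejection atom of a Metropolis kernel. On a finite space with $\pi>0$, (ii) holds with $r=0$ and $C=(\min_x\pi\{x\})^{-1/2}$.

An *estimator* is a measurable function $\hat\pi_n$ of the output $(X_i,\Gamma_i,I_i)_{i\le n}$. It may depend on $g$, on $p(\cdot)$ and on the constants of the class. It may not consult $\pi$ or the kernels; some such restriction is needed, since these determine $\pi(g)$. The *minimax error* of a class $\mathcal A$ is

$$\mathcal E_n(\mathcal A)=\sup_{\mathcal X,\mathcal Y,g}\ \inf_{\hat\pi_n}\ \sup_{\mathcal A}\ \mathbf E\,|\hat\pi_n-\pi(g)|\,.$$

The estimators that we construct use only the values $g(X_i)$ and the coins.

For lower bounds we use Le Cam's inequality: for any laws $\mathbf Q_0,\mathbf Q_1$, numbers $t_0,t_1$ and statistic $T$,

$$\mathbf E_0|T-t_0|+\mathbf E_1|T-t_1|\ \ge\ |t_1-t_0|\,\big(1-\|\mathbf Q_1-\mathbf Q_0\|\big)\,.\tag{3}$$

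We also use $2\|\mathbf Q_1-\mathbf Q_0\|^2\le \mathrm{KL}(\mathbf Q_1|\mathbf Q_0)\le\log\big(1+\chi^2(\mathbf Q_1|\mathbf Q_0)\big)$; see Tsybakov (2009, Chapter 2).

## 3. Adapting by Small Amounts.

Under (2), the ordinary average has error $O\big(n^{-1/2}+n^{-1}\sum_{i\le n}\mathbf E D_i\big)$. This follows from the martingale decomposition and Lemma 8 of Laitinen and Vihola (2024). If we know only that the changes are small, then no estimator removes the second term.

**Proposition 1.** *Let $0<\delta\le3\rho/2$. There are two adaptive algorithms on $\mathcal X=\{-1,1\}$, with reversible kernels satisfying (2) with $C=1$, and with $D_i\le\delta$ for all $i$, such that $(X_i,\Gamma_i)_{i\ge0}$ has the same law under both, while the means of their targets differ by $\delta/3$. Hence every estimator of the mean has error at least $\delta/6$ for one of them.*

**Proof.** For $\beta\in\{0,\delta/3\}$, let $\pi\{x\}=(1+\beta x)/2$ and $\mathcal Y=\{-1,1\}$. Set

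$$P_\gamma(x,\cdot)=\lambda_\gamma\delta_x+(1-\lambda_\gamma)\pi\,,\qquad 1-\lambda_\gamma=\frac{1-\rho/2}{1-\beta\gamma}\,.$$

Since $\beta\le\rho/2$, we have $0\le\lambda_\gamma\le\rho$ and $|\lambda_1-\lambda_{-1}|\le3\beta\le\delta$. Take $X_0=1$ and $\Gamma_i=X_i$. The probability of leaving $x$ is then $(1-\lambda_x)(1-\beta x)/2=(1-\rho/2)/2$, which does not depend on $\beta$. Now apply (3). ∎

For a non-increasing bound $D_i\le\delta(i)$, apply this up to time $n$ with $\delta=\delta(n)$. It follows that the worst-case rate $n^{-1/2}$ requires $\delta(n)=O(n^{-1/2})$, whichever estimator is used.

## 4. Hiding a Chain inside an Adaptive Algorithm.

Let $M$ be a transition matrix on a finite set $\mathsf Z$, with stationary distribution $\varpi>0$. Fix $o\in\mathsf Z$ and a function $\mu:\mathsf Z\to[0,1/2]$.

Consider the following experiment. Toss the coins. In each epoch, independently, run the chain $Z_1,\dots,Z_L$ from $Z_0=o$. At age $k$, emit a conditionally independent sign $b\in\{-1,1\}$ with mean $\mu(Z_k)$. Let $\mathbf Q$ be the joint law of the coins and signs up to time $n$.

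We show that an adaptive algorithm can imitate this experiment while revealing almost nothing more.

**Lemma 2.** *There is a triple $(\mathcal X,\mathcal Y,g)$, and for each $(M,\mu)$ a family of coin-timed algorithms, with the following properties.*

*(a) $\pi(g)=\varpi(\mu)$, and $(I_i,g(X_i))_{1\le i\le n}$ has law $\mathbf Q$.*

*(b) The family lies in $\mathcal U(\rho,1)$ if $M$ satisfies (2) with $C=1$. It lies in $\mathcal R(J,C)$ if $M$ satisfies (i), and satisfies (ii) with $V\equiv C$.*

*(c) If $\mathcal A$ contains the families of both $(M_0,\mu_0)$ and $(M_1,\mu_1)$, then*

$$\mathcal E_n(\mathcal A)\ \ge\ \tfrac12\,|\varpi_1(\mu_1)-\varpi_0(\mu_0)|\,\big(1-\|\mathbf Q_1-\mathbf Q_0\|\big)\,.$$

**Proof.** Let $\mathbf T=[0,1)$, with addition modulo 1. Take $\mathcal X=\{-1,1\}\times\mathbf T^3$, with points $x=(b,u_1,u_2,v)$, and $g(x)=b$. Under $\pi$, let the four coordinates be independent, with $b$ of mean $\varpi(\mu)$ and the others uniform.

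Choose maps $F(b,\cdot):\mathbf T\to\mathsf Z$ which send the uniform law to the law proportional to $\varpi(z)(1+b\mu(z))$. Let $\mathcal Y=\{1,2\}\times\mathbf T$, and for $\gamma=(j,s)$ put $\zeta_\gamma(x)=F(b,u_j+s)$. Under $\pi$, $\zeta_\gamma$ has law $\varpi$, and $b$ has conditional mean $\mu(\zeta_\gamma)$. Define

$$P_\gamma(x,\cdot)=\sum_z M(\zeta_\gamma(x),z)\,\pi(\,\cdot\mid\zeta_\gamma=z)\,.$$

For $k\ge1$, the kernel $P^k_\gamma$ is given by the same formula with $M^k$ in place of $M$. Thus $\pi$ is stationary, and the distances in (2) and the norms in (ii) equal those for $M$. If $M$ is reversible then so is $P_\gamma$, and its spectrum is that of $M$ together with $0$. This gives (b).

Suppose a head occurs when the parameter is $(j,s)$ and the new state is $(b,u_1,u_2,v)$. Put $j'=3-j$, draw $t$ uniformly from $\{t:F(b,t)=o\}$, and switch to $\gamma'=(j',t-u_{j'})$. Then $\zeta_{\gamma'}=o$ at the current state, so the hidden chain restarts. At time $0$, take $b=1$ and the other coordinates uniform, and apply the same rule with $j'=1$. This gives (a).

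At each step, $u_{j'}$ and $v$ are fresh uniform variables. Hence the successive shifts $t-u_{j'}$ and the successive values of $v$ are independent uniforms, independent also of the coins and signs. The index $j$ simply alternates.

It remains to conceal $(u_1,u_2)$. Split $\mathbf T$ into $N$ equal cells, and let $\tau:\mathbf T\to\mathbf T^2$ be constant on each cell. The bijection $(b,u,v)\mapsto(b,u+\tau(v),v)$ preserves $\pi$ and $g$. It therefore transports our algorithm to another one satisfying (a) and (b). The family consists of all these transported algorithms.

Now choose the $N$ values of $\tau$ independently and uniformly. With probability at least $1-(n+1)^2/N$, the $n+1$ values of $v$ lie in distinct cells. In that case the transported $u$-coordinates are independent uniforms, independent of the original run.

Outside an event of probability at most $(n+1)^2/N$, the output is therefore obtained from the coins and signs by a randomisation which does not depend on $(M,\mu)$. Apply (3) to the two mixtures over $\tau$, and let $N\to\infty$, to get (c). ∎

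The construction also shows that random timing does not help the ordinary average.

**Example 3.** Let $\mathsf Z$ have two points, with $\varpi$ uniform, $M(z,\cdot)=\rho\delta_z+(1-\rho)\varpi$ and $\mu=\frac12\mathbf 1_{\{o\}}$. The resulting algorithms lie in both $\mathcal U(\rho,1)$ and $\mathcal R([0,\rho],1)$. Here $\pi(g)=1/4$, while $g(X_i)$ has mean $(1+\rho^k)/4$ at age $k$. So the ordinary average has bias at least $\frac{\rho}{4n}\sum_{1\le i<n}p(i)$. In particular, it is inconsistent for constant $p>0$. ∎

## 5. Uniformly Ergodic Kernels.

The simplest remedy is to average only over states of large age.

**Lemma 4.** *Consider an algorithm in $\mathcal U(\rho,C)$. Let $f_\gamma(x)$ be measurable with $|f|\le1$, and put $\bar f_\gamma=f_\gamma-\pi(f_\gamma)$. Let $S\subseteq\{j\le n:A_j\ge K\}$ depend only on the coins. Then*

$$\sum_{j\in S}\bar f_{\Gamma_{j-1}}(X_j)=\sum_{i=1}^nY_i+B\,,\qquad |B|\le2C\rho^K|S|\,,$$

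*where the $Y_i$ are $\{\mathcal H_i\}$-martingale differences. With $C_1=4C/(1-\rho)$, they satisfy $|Y_i|\le C_1$ and $\mathbf E[(\sum_iY_i)^2\mid\mathcal H_0]\le C_1^2|S|$.*

**Proof.** For $j\in S$ and $0\le l\le K$, let $e_{j,l}=\mathbf E[\bar f_{\Gamma_{j-1}}(X_j)\mid\mathcal H_{j-l}]$. By (1) and (2),

$$e_{j,l}=P^l_{\Gamma_{j-1}}\bar f_{\Gamma_{j-1}}(X_{j-l})\,,\qquad |e_{j,l}|\le2C\rho^l\,.$$

Take $B=\sum_{j\in S}e_{j,K}$ and

$$Y_i=\sum_{l=0}^{K-1}\mathbf 1(i+l\in S)\,(e_{i+l,l}-e_{i+l,l+1})\,.\tag{4}$$

For fixed $l$, the $|S|$ differences $e_{j,l}-e_{j,l+1}$ are conditionally orthogonal and bounded by $4C\rho^l$. Now sum over $l$ using Minkowski's inequality. ∎

Define

$$\theta(p)=\frac{\log\rho^2}{\log\big((1-p)\rho^2\big)}\ \in(0,1]\,,\qquad 0\le p<1\,.$$

**Theorem 5.** *Let $p(\cdot)$ be non-increasing, with $p(1)\le p_0<1$. There are constants $c,c'>0$, depending only on $\rho$, $C$ and $p_0$, such that for all large $n$,*

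$$c\,n^{-\theta(p(n))/2}\ \le\ \mathcal E_n(\mathcal U(\rho,C))\ \le\ c'\,n^{-\theta(p(\lceil n/2\rceil))/2}\,.$$

**Proof.** For a given $p$, write $q=1-p$ and $\theta=\theta(p)$. Let $K$ be the least integer with $n(q\rho^2)^K\le1$. Then $K=O(\log n)$, and

$$\rho\,n^{-\theta/2}\le\rho^K\le n^{-\theta/2}\,,\qquad nq^{K-1}\ge\rho^2n^\theta\,.$$

For the upper bound, take $p=p(\lceil n/2\rceil)$. Let $\hat\pi_n$ be the average of $g(X_j)$ over

$$S=\{j:\lceil n/2\rceil+K\le j\le n,\ A_j\ge K\}\,,$$

or $0$ if $S$ is empty. For large $n$, we have $\mathbf E|S|\ge nq^{K-1}/4\ge\rho^2n^\theta/4$.

The events $\{A_j\ge K\}$ are independent at distance $K$ or more, so $\mathrm{Var}\,|S|\le2K\,\mathbf E|S|$. Hence $\mathbf P(|S|<\mathbf E|S|/2)\le8K/\mathbf E|S|$. Lemma 4 now gives

$$\mathbf E|\hat\pi_n-\pi(g)|\ \le\ 2C\rho^K+C_1\sqrt{2/\mathbf E|S|}+16K/\mathbf E|S|\,.$$

Since $\theta\ge\theta(p_0)>0$, this is $O(n^{-\theta/2})$.

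For the lower bound, take $p=p(n)$ and $H=K+1$. Let $\mathsf Z=\{0,\dots,H\}$ and $o=0$. From $z<H$, let $M$ move to $z+1$ with probability $\rho$, and otherwise to $0$. From $H$, let it move to $0$.

Since $M(z,0)\ge1-\rho$ for all $z$, (2) holds with $C=1$. Also $\varpi(H)\ge(1-\rho)\rho^H$. Take $M_0=M_1=M$, $\mu_0=0$ and $\mu_1=\frac12\mathbf 1_{\{H\}}$.

Consider an epoch of length $L$. Each visit to $H$ needs $H$ consecutive upward moves. So for $E\subseteq\{1,\dots,L\}$, the probability that $Z_k=H$ for all $k\in E$ is at most $\rho^{H|E|}$, and it vanishes unless $E\subseteq\{H,\dots,L\}$.

Under $\mathbf Q_0$ the signs are independent and fair. The likelihood ratio for the epoch is $\mathbf E\prod_k(1+b_k\mu_1(Z_k))$. Expanding it in the orthonormal products $\prod_{k\in E}b_k$ gives

$$1+\chi^2=\sum_E4^{-|E|}\,\mathbf P(Z_k=H\ \text{ for all }k\in E)^2\ \le\ \big(1+\rho^{2H}/4\big)^{(L-H+1)^+}\,.$$

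Summing over epochs and averaging over the coins,

$$\mathrm{KL}(\mathbf Q_1|\mathbf Q_0)\ \le\ \tfrac14\rho^{2H}\sum_{j\le n}\mathbf P(A_j\ge H)\ \le\ \tfrac14\,n\rho^{2H}q^K\ \le\ \tfrac14\,.$$

So $\|\mathbf Q_1-\mathbf Q_0\|\le1/2$. Lemma 2 gives $\mathcal E_n\ge(1-\rho)\rho^H/8\ge(1-\rho)\rho^2n^{-\theta/2}/8$. ∎

The ratio $(1-\theta(p))/p$ is bounded above and below on $(0,p_0]$, so we obtain:

**Corollary 6.** *Under the assumptions of Theorem 5, $\mathcal E_n(\mathcal U(\rho,C))=O(n^{-1/2})$ if and only if $p(n)=O(1/\log n)$.*

Just below this threshold, the burn-in costs nothing asymptotically. Let

$$\hat g_\gamma=\sum_{l\ge0}P^l_\gamma\bar g\,,\qquad v_\gamma=P_\gamma(\hat g_\gamma^2)-(P_\gamma\hat g_\gamma)^2\,.$$

Then $\sigma^2(\gamma)=\pi(v_\gamma)$ is the usual asymptotic variance of $g$ for the fixed kernel $P_\gamma$.

**Theorem 7.** *Consider an algorithm in $\mathcal U(\rho,C)$ with $p(n)\log n\to0$. Suppose $n^{-1}\sum_{i<n}\sigma^2(\Gamma_i)$ converges in probability to a constant $\sigma^2$. Let $\hat\pi_n$ be the average of $g(X_j)$ over $S=\{j\le n:A_j\ge K\}$, where $K=\lceil\log n/\log(1/\rho)\rceil$. Then $\sqrt n\,(\hat\pi_n-\pi(g))$ converges in distribution to $N(0,\sigma^2)$.*

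**Proof.** Apply Lemma 4 to $g$. Here $|B|\le2C$. Call $i$ *good* if $K<i\le n-K$ and no head occurs within distance $K$ of $i$. The expected number of other $i\le n$ is at most $2K+(2K+1)\sum_{i\le n}p(i)=o(n)$. In particular, $|S|/n\to1$ in probability.

For good $i$, all the indicators in (4) equal $1$. Hence, with $\gamma=\Gamma_{i-1}=\Gamma_{i-2}$,

$$Y_i=\hat g_\gamma(X_i)-P_\gamma\hat g_\gamma(X_{i-1})+O(\rho^K)\,,\qquad \mathbf E[Y_i^2\mid\mathcal H_{i-1}]=v_\gamma(X_{i-1})+O(\rho^K)\,.$$

The functions $v_\gamma$ are uniformly bounded. Apply Lemma 4 again, to a multiple of $v_\gamma$ and the set $\{i-1: i\text{ good}\}$. This shows that

$$\frac1n\sum_{i\le n}\mathbf E[Y_i^2\mid\mathcal H_{i-1}]-\frac1n\sum_{i<n}\sigma^2(\Gamma_i)\to0$$

in probability. The $Y_i$ are uniformly bounded, so the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the result. ∎

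## 6. Reversible Kernels.

From now on $p\in(0,1)$ is constant, $q=1-p$ and $R=q^{-1/2}$. Constants denoted by $c$, or hidden in $O(\cdot)$, depend only on $p$ and $J$.

The idea is as follows. An observation of age $k$ gives access to $P^kg$, but such observations have frequency of order $q^k$. So a polynomial in $P$ can be estimated at a cost governed by its size on the circle $|z|=R$. To isolate $\pi(g)$, the polynomial should equal $1$ at $z=1$ and be small on the spectrum. Burn-in uses the monomial $z^K$. For a real spectrum there is a better choice.

Let $\Omega=\{|z|<R\}\setminus J$. Let $u$ be the harmonic function on $\Omega$ with boundary values $0$ on $J$ and $1$ on the circle. Define $\omega=u(1)\in(0,1)$.

**Lemma 8.** *We have $\omega=G(1)/G(R)$, where*

$$G(y)=\int_\rho^y\frac{dz}{\sqrt{(z-a)(z-\rho)(1-qaz)(1-q\rho z)}}\,.$$

*Furthermore, there are $\kappa>1$ and functions $h_m$, $m\ge1$, analytic near $\{|z|\le R\}$ and real on the real axis, such that:*

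*(a) $|h_m|\le1$ on $J$, and $\frac12\kappa^{m\omega}\le h_m(1)\le\kappa^{m\omega}$;*

*(b) $\frac12(\kappa^m-\kappa^{-m})\le|h_m|\le\kappa^m$ on $|z|=R$;*

*(c) $h_m$ has exactly $m$ zeros in the disc, all in $J$, and $|h_m'|\ge cm$ at each of them, with $c>0$.*

**Proof.** The integrand has a single-valued branch on $\Omega$, which is purely imaginary on both sides of $J$. So $\mathrm{Re}\,G$ is single-valued and harmonic on $\Omega$, and vanishes on $J$.

On $|z|=R$ we have $qz=1/\bar z$, so the radicand equals $|z-a|^2|z-\rho|^2/\bar z^2$. Since $\bar z\,dz$ is purely imaginary along the circle, $\mathrm{Re}\,G$ is constant there. Hence $u=\mathrm{Re}\,G/G(R)$.

The doubly connected domain $\Omega$ has a conformal map $\phi$ onto an annulus $\{1<|w|<\kappa\}$, with $J$ corresponding to the unit circle. This map is unique up to rotation (see Nehari, 1952). It extends continuously to each side of the slit, and analytically across the outer circle.

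Normalise by $\phi(R)=\kappa$. Uniqueness gives $\phi(\bar z)=\overline{\phi(z)}$. Also $|\phi|=\kappa^u$, so $\phi(1)=\kappa^\omega$.

The two boundary values of $\phi$ at a point of $J$ are conjugate and have modulus one. Therefore $\psi=(\phi+1/\phi)/2$ extends continuously, and hence analytically, across $J$. It maps $J$ onto $[-1,1]$. It is an open map which is injective on the dense open set $\Omega$, so it is injective on the disc. In particular $\psi'\ne0$ on $J$.

Let $T_m$ be the Chebyshev polynomial, and put

$$h_m=T_m\circ\psi=\tfrac12(\phi^m+\phi^{-m})\,.$$

Parts (a) and (b) follow at once. Part (c) holds because $T_m$ has $m$ zeros in $[-1,1]$, with $|T_m'|\ge m$ at each. ∎

**Remark.** The exponent $\theta(p)$ is the corresponding harmonic measure for the annulus $\rho<|z|<R$. So the maximum principle gives $\theta(p)<\omega<1$ whenever $a\ge-\rho$.

Now let $a=0$, and let $p$ and $\Delta=1-\rho$ tend to $0$ with $p/\Delta\to t\in(0,\infty)$. The substitution $z=1+\Delta y$ turns the integrand into a multiple of $[(y+1)(t+1-y)]^{-1/2}$ in the limit. This gives

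$$\theta(p)\to\frac{2}{2+t}\,,\qquad \omega\to\frac2\pi\arccos\frac{t}{2+t}\,.$$

For $t=2$, these limits are $1/2$ and $2/3$. For large $t$, they behave like $2/t$ and $4/(\pi\sqrt t)$.

We now define the estimator. Let $m=\lceil\log n/(2\log\kappa)\rceil$ and $K=\lceil\log n/\log R\rceil$. Let $\tilde h$ consist of the terms of degree less than $K$ in the Taylor series of $h_m$ at $0$. Write $w(z)=\tilde h(z)/\tilde h(1)=\sum_{k<K}w_kz^k$, and set

$$W_s=\sum_{k=1}^K\frac{w_{k-1}}{q^{k-1}}\,\mathbf 1(A_{s+k}\ge k)\,g(X_{s+k})\,,\qquad \hat\pi_n=\frac1{n-K+1}\sum_{s=0}^{n-K}W_s\,.\tag{5}$$

Apart from end effects, this is an average in which each observation has a signed weight depending only on its age. It depends on $p$ and $J$, but not on $C$ or on the adaptation rule.

**Theorem 9.** *Let $p\in(0,1)$ be constant. For all large $n$, and every algorithm in $\mathcal R(J,C)$, the estimator (5) satisfies*

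$$\mathbf E|\hat\pi_n-\pi(g)|\ \le\ c\,C\,(\log n)^2\,n^{-\omega/2}\,.$$

**Proof.** We have $\sqrt n\le\kappa^m\le\kappa\sqrt n$. By Lemma 8(b) and Cauchy's estimates, $|h_m-\tilde h|=O(\kappa^mR^{-K})=O(n^{-1/2})$ on the closed unit disc. So for large $n$, Lemma 8(a) gives $|\tilde h|\le2$ on $J$, and $\tilde h(1)\ge n^{\omega/2}/4$. Using also Parseval's identity on $|z|=R$, we obtain

$$\max_J|w|\le8n^{-\omega/2}\,,\qquad \sum_kw_k^2q^{-k}\le16\kappa^2n^{1-\omega}\,.\tag{6}$$

We first bound the bias. Write $P=P_{\Gamma_s}$, $x=X_s$ and $r=r_{\Gamma_s}(x)$. The event $\{A_{s+k}\ge k\}$ has conditional probability $q^{k-1}$ given $\mathcal G_s$. So by (1), and since $w(1)=1$,

$$\mathbf E[W_s\mid\mathcal G_s]=\pi(g)+Pw(P)\bar g\,(x)\,.$$

Let $e$ be the polynomial $e(z)=(w(z)-w(r))/(z-r)$. Then $zw(z)=w(r)z+(z^2-rz)e(z)$, so

$$Pw(P)\bar g\,(x)=w(r)\,P\bar g(x)+\int e(P)\bar g\,(y)\ \big[P^2(x,dy)-rP(x,dy)\big]\,.$$

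By (i), the function $e(P)\bar g$ has $L^2(\pi)$ norm at most $\max_J|e|\le\max_J|w'|$. By Markov's inequality for polynomials, this is at most $2K^2\max_J|w|/(\rho-a)$. The Cauchy–Schwarz inequality, (ii) and (6) now give

$$\mathbf E\,\big|\mathbf E[W_s\mid\mathcal G_s]-\pi(g)\big|\ \le\ \Big(2+\frac{2K^2C}{\rho-a}\Big)\,8n^{-\omega/2}\,.$$

We next bound the fluctuations. By the Cauchy–Schwarz inequality and (6),

$$\mathbf EW_s^2\ \le\ K\sum_kw_k^2q^{-k}\ =\ O(Kn^{1-\omega})\,.$$

Since $W_s$ is $\mathcal G_{s+K}$-measurable, the variables $W_s-\mathbf E[W_s\mid\mathcal G_s]$ are orthogonal at distance $K$ or more. Their average therefore has second moment $O(K^2n^{-\omega})$. As $K=O(\log n)$, the result follows. ∎

The bound is summable along $n=2^j$, so the estimator converges almost surely along that sequence. The theorem covers the doubly-modified running example of Roberts and Rosenthal (2007) with any constant $p\in(0,1)$, since its finitely many kernels are reversible and ergodic on a finite space. It also applies on unbounded spaces.

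**Corollary 10.** *Let $\pi$ have a continuous positive density $f$ on $\mathbf R^d$. Let $P_\gamma$ be the Metropolis kernel with proposal $N(x,\gamma)$, where the eigenvalues of $\gamma$ are bounded away from $0$, uniformly over $\mathcal Y$. Suppose that every $P_\gamma$ has spectral gap at least $1-\rho$. Consider any coin-timed adaptation with constant $p\in(0,1)$ and $\sup_i\mathbf E[f(X_i)^{-1/2}]<\infty$. Then (5), with $J=[0,\rho]$, has error $O((\log n)^2n^{-\omega/2})$, with a constant depending on these bounds.*

**Proof.** Let $\varphi$ be the $N(0,\gamma)$ density. Write $P_\gamma(x,dy)=r(x)\delta_x(dy)+k(x,y)\pi(dy)$, where

$$k(x,y)=\varphi(y-x)\min\big[1/f(x),\,1/f(y)\big]\,.$$

Both factors are non-negative definite kernels, so $P_\gamma$ is non-negative definite. This gives (i).

For any ball $E$,

$$\int_Er\,d\pi\ \le\ \int_E P_\gamma(x,E)\,\pi(dx)\ \le\ \pi(E)^2+\rho\,\pi(E)\,.$$

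Shrinking $E$ and using the continuity of $r$, we get $r\le\rho$ everywhere.

By reversibility, $P_\gamma^2(x,\cdot)-r(x)P_\gamma(x,\cdot)$ has density $P_\gamma[k(x,\cdot)]$. Its squared norm is at most $\int k(x,y)^2f(y)\,dy\le f(x)^{-1}\int\varphi^2$. Since $\int\varphi^2$ is bounded over $\mathcal Y$, (ii) holds. ∎

**Remark.** From a fixed starting point, the moment bound follows from a simultaneous geometric drift condition with the usual drift function $f^{-1/2}$. The argument is the one in the proof of Theorem 18 of Roberts and Rosenthal (2007), and that step does not use diminishing adaptation.

## 7. Optimality of the Exponent.

An estimator could use much more than (5) does, including the states themselves and any nonlinear statistic of the output. We show that this cannot improve the exponent when $J=[0,\rho]$. The hard examples are built from the zeros of $h_m$.

**Theorem 11.** *Let $p\in(0,1)$ be constant, $J=[0,\rho]$ and $C\ge1/(1-\rho)$. There is $c>0$ such that for all large $n$,*

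$$\mathcal E_n\big(\mathcal R(J,C)\cap\mathcal U(\rho,1)\big)\ \ge\ c\,(\log n)^{-5/2}\,n^{-\omega/2}\,.$$

*Together with Theorem 9, this shows that $\mathcal E_n(\mathcal R(J,C))=n^{-\omega/2+o(1)}$.*

**Proof.** Let $m$ be a large integer, to be chosen below. Let $\lambda_1,\dots,\lambda_m$ be the zeros of $h_m$, and put $a_j=1/h_m'(\lambda_j)$. Also put $\lambda_0=0$ and $a_0=-\sum_{j\ge1}a_j$.

On $|z|=R$ we have $|h_m|\ge\kappa^m/4$. Applying the residue theorem to $z^k/h_m(z)$ gives

$$\Big|\sum_{j=1}^ma_j\lambda_j^k\Big|\le4R^{k+1}\kappa^{-m}\,,\qquad k\ge0\,.\tag{7}$$

In particular $a_0=O(\kappa^{-m})$. With Lemma 8(c), it follows that $|a_j|\le\beta/(m+1)$ for all $j\ge0$, where $\beta$ does not depend on $m$. Applying the residue theorem to $1/[(1-z)h_m(z)]$ gives, for large $m$,

$$\sum_{j=0}^m\frac{a_j}{1-\lambda_j}=\frac1{h_m(1)}+O(\kappa^{-m})\ \ge\ \tfrac12\kappa^{-m\omega}\,.\tag{8}$$

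*Two hidden chains.* Let $\mathsf Z=\{o,0,1,\dots,m\}$ and $\lambda_o=0$. Define positive probability distributions $\nu_0,\nu_1$ on $\mathsf Z$ by

$$\nu_0(o)=\nu_1(o)=\tfrac12\,,\qquad \nu_0(j)=\frac1{2(m+1)}\,,\qquad \nu_1(j)=\nu_0(j)+\frac{a_j}{4\beta}\,.$$

For $i=0,1$, let $M_i(z,\cdot)=\lambda_z\delta_z+(1-\lambda_z)\nu_i$. This chain is reversible with respect to

$$\varpi_i(z)=\frac{\nu_i(z)}{(1-\lambda_z)\,t_i}\,,\qquad t_i=\sum_z\frac{\nu_i(z)}{1-\lambda_z}\in\Big[1,\frac1{1-\rho}\Big]\,.$$

Its quadratic form is $\langle f,M_if\rangle=\varpi_i(\lambda f^2)+\nu_i(f)^2/t_i$. This is non-negative, and is at most $\rho\,\varpi_i(f^2)$ on the hyperplane $\nu_i(f)=0$. So (i) holds, by the min–max principle.

Next, $M_i^2(z,\cdot)-\lambda_zM_i(z,\cdot)=(1-\lambda_z)\nu_iM_i$. This has density at most $t_i\le C$, because $\nu_i\le t_i\varpi_i$. So (ii) holds with $V\equiv C$. Finally, $M_i(z,\cdot)\ge(1-\rho)\nu_i$ gives (2) with constant $1$.

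Let $L_0=\lceil2\log n/\log(1/q)\rceil$, and take $\mu_0=\mu_1=\mu=L_0^{-1}\mathbf 1_{\{o\}}$. Since $\varpi_i(o)=1/(2t_i)$, (8) gives

$$|\varpi_1(\mu)-\varpi_0(\mu)|\ \ge\ \frac{(1-\rho)^2}{16\,\beta L_0}\,\kappa^{-m\omega}\,.\tag{9}$$

*One epoch.* Fix $L\le L_0$ and start from $Z_0=o$. Successive draws from $\nu_i$ cut the sequence $(\mathbf 1(Z_k=o))_{k\ge1}$ into independent, identically distributed blocks. A block is either a single $1$, with probability $1/2$, or a string of zeros.

The probability of a string of more than $k$ zeros is $\sum_{j=0}^m\nu_i(j)\lambda_j^k$. The difference between its values for $i=1$ and $i=0$ is

$$s_k=\frac1{4\beta}\sum_{j=0}^ma_j\lambda_j^k\,.$$

Here $s_0=0$, and $s_k=O(R^k\kappa^{-m})$ by (7). The two laws of a block truncated to length $L$ are therefore within $\sum_{k<L}|s_k|=O(R^L\kappa^{-m})$ in total variation. At most $L$ blocks are needed. So the two laws of $(\mathbf 1(Z_k=o))_{k\le L}$ are within $\eta_L=O(LR^L\kappa^{-m})$.

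We now use the weak dependence of the signs on the hidden chain. The signs $b_1,\dots,b_L$ have probability

$$Q_i(b)=2^{-L}\,\mathbf E_i\prod_{k\le L}\big(1+L_0^{-1}b_k\mathbf 1(Z_k=o)\big)\,.$$

Since $L\le L_0$ and $L_0\ge2$, the product lies in $[1/4,3]$. Thus $Q_0(b)\ge2^{-L}/4$ and $|Q_1(b)-Q_0(b)|\le3\cdot2^{-L}\eta_L$. Hence

$$\mathrm{KL}(Q_1|Q_0)\ \le\ \chi^2(Q_1|Q_0)\ \le\ 36\,\eta_L^2\ =\ O(L^2q^{-L}\kappa^{-2m})\,.\tag{10}$$

*The whole run.* The probability that some epoch is longer than $L_0$ is at most $nq^{L_0}\le1/n$. The expected number of epochs of length $L$ is at most $nq^{L-1}$.

Given the coins, the divergences (10) add over epochs. Applying Pinsker's inequality conditionally on the coins, and then Jensen's inequality, we get

$$\|\mathbf Q_1-\mathbf Q_0\|\ \le\ \frac1n+c\,\big(nL_0^3\kappa^{-2m}\big)^{1/2}\,.$$

Let $m$ be the least integer for which the last term is at most $1/4$. Then $m\to\infty$ with $n$, and $\kappa^{-m}$ has order $(nL_0^3)^{-1/2}$. By (9) and Lemma 2, the minimax error is at least a constant times $L_0^{-1}(nL_0^3)^{-\omega/2}$. Since $\omega<1$ and $L_0=O(\log n)$, the result follows. ∎

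**Remark.** In these examples, $\min_z\varpi_i(z)$ has order $1/\log n$. So they also satisfy (ii) with $r\equiv0$ and $C=O(\sqrt{\log n})$. The exponent is therefore not an artefact of the term $r_\gamma(x)$: even for kernels with square-integrable densities, no bound polynomial in $C$ has a better power of $n$.

## 8. Discussion.

For the ordinary average, small changes and rare changes cause errors of the same worst-case order (Proposition 1 and Example 3). Once other estimators are allowed, the two differ greatly. The worst-case rate $n^{-1/2}$ requires changes of size $O(n^{-1/2})$, but tolerates arbitrary changes with probability $O(1/\log n)$. A constant probability of adaptation costs only part of the exponent, and reversibility recovers some of that loss.

For a practitioner, the requirement is to toss the coin independently of the chain and to record it, even when a head leads to no change. The resulting estimators need an upper bound on $\rho$. They correct estimates only, and the states $X_n$ need not converge in distribution to $\pi$.

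Our lower bounds are worst-case statements about classes of kernels. They leave room for estimators which exploit a particular adaptation rule or evaluate the target density. They also leave two questions.

**Open Problem 12.** *Is the exponent of Theorem 9 minimax when $J$ extends below $0$?*

**Open Problem 13.** *In the examples of Theorem 11, the holding of the hidden chain cannot be observed, whereas a Metropolis rejection can. What is the minimax exponent when the kernels are required to be random-walk Metropolis kernels, as in Corollary 10?*
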